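\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand\bs{{\bf s}}
\newcommand\cP{{\mathcal P}}
\newcommand\E{{\mathbb E}}
\newcommand\crw{{\rm cr}}
\newcommand\Des{{\rm Des}}

\title{Tight bounds for random resolution refutations\\ of the clique-coloring formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random resolution refutation may use auxiliary initial clauses, drawn so that each assignment violates them with probability at most $\delta$. Kraj\'{\i}\v{c}ek (LMCS, 2017) proved a lower bound in this system for the formula saying that a $\xi$-colorable graph on $n$ vertices has a clique of size $\omega>\xi$. For constant $\delta$ his bound applies only if the number of auxiliary clauses is bounded.

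We remove this restriction and find the correct exponent. For $0<\delta\le 1/2$, large $\xi$ and $\xi^{1/2}\omega\le n^{1-\Omega(1)}$, the minimal size of a refutation is $n^{\Theta(w)}$, where
$w=\min\{\xi,(\xi\omega\ln(1/\delta)/(\omega-\xi))^{1/2}\}$.
For every fixed $\delta<1$ we also get the optimal lower bound $2^{\Omega(\xi)}$ for the pigeonhole principle with $\xi+1$ pigeons and $\xi$ holes.
\end{abstract}

\section{Introduction}

Let $n\ge\omega>\xi\ge1$ and write $[n]=\{1,\dots,n\}$. Variables $p_{ij}=p_{ji}$ describe a graph on $[n]$, variables $q_{ui}$ describe a map from $[\omega]$ to its vertices, and variables $r_{ic}$ describe a coloring of the vertices by $[\xi]$. The unsatisfiable set $Clique_{n,\omega}\cup Color_{n,\xi}$ consists of the following clauses, for all $u\ne u'\in[\omega]$, $i\ne j\in[n]$ and $c\ne c'\in[\xi]$:
\begin{enumerate}
\item $\{q_{u1},\dots,q_{un}\}$,
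\item $\{\neg q_{ui},\neg q_{u'i}\}$,
\item $\{\neg q_{ui},\neg q_{u'j},p_{ij}\}$,
\item $\{r_{i1},\dots,r_{i\xi}\}$,
\item $\{\neg r_{ic},\neg r_{ic'}\}$,
\item $\{\neg r_{ic},\neg r_{jc},\neg p_{ij}\}$.
\end{enumerate}
If we take $n=\omega$, keep only items 4--6 and delete the literals $\neg p_{ij}$, we get the functional pigeonhole principle $PHP^\omega_\xi$.

Random resolution was suggested by Dantchev and defined by Buss, Ko{\l}odziejczyk and Thapen \cite{BKT}. To refute a set of clauses $\Psi$ with error $\delta$ one draws a sample $\bs$ that determines a set of clauses $\Delta_\bs$ and a resolution refutation $\pi_\bs$ of $\Psi\cup\Delta_\bs$. It is required that
\[
\Pr_\bs[\,{\bf a}\text{ falsifies some clause of }\Delta_\bs\,]\le\delta
\qquad\text{for every assignment }{\bf a}.
\]
We call $(\pi_\bs,\Delta_\bs)_\bs$ a {\em $\delta$-random refutation} of $\Psi$. Its {\em size} is the largest number of clauses in any $\pi_\bs$.

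Kraj\'{\i}\v{c}ek \cite[Thm.1.1]{Kra17} combined feasible interpolation with the monotone circuit lower bound of Alon and Boppana \cite{AB}. His theorem states that for $\xi^{1/2}\omega\le 8n/\log n$ the size $k$ of a $\delta$-random refutation of the clique-coloring clauses satisfies
\[
k\ge(1-D\delta^{1/2})\,n^{\Omega(\xi^{1/2})}
\qquad\text{and}\qquad
k\ge\min\{1/(2\delta^{1/2}),\,n^{\Omega(\xi^{1/2})}\},
\]
where $D=\max_\bs|\Delta_\bs|$. For constant $\delta$ and unrestricted $D$ both inequalities are trivial.

Interpolation with larger error leads to monotone circuits with a local oracle \cite{Kra18}. The lower bound of Kraj\'{\i}\v{c}ek and Oliveira \cite{KO} for such circuits of unbounded depth needs an extra hypothesis on the oracles; see \cite{Pap} for a recent account of interpolation for random resolution. Pudl\'ak and Thapen \cite{PT} handled constant error by random restrictions. For $PHP^{\xi+1}_\xi$ they got a lower bound exponential in a fractional power of $\xi$. In the setting without error, de Rezende and Vinyals \cite{dRV} improved the Alon--Boppana bound to $n^{\Omega(\omega)}$ for cliques of size $\omega\le n^{1/2-\Omega(1)}$.

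We shall determine how the size depends on the error and on the gap between $\omega$ and $\xi$. Nothing is assumed about the number or the width of the clauses in $\Delta_\bs$. For $0<\delta<1$ put
\[
m:=\omega-\xi,\qquad L:=\ln(1/\delta),\qquad
w:=\min\Big\{\xi,\ \Big(\frac{\xi\omega L}{m}\Big)^{1/2}\Big\}.
\]

\begin{thm}\label{main}
Let $n\ge\omega>\xi$ and $0<\delta<1$, and assume $w\ge2^{12}$. Every $\delta$-random refutation of $Clique_{n,\omega}\cup Color_{n,\xi}$ has size at least
\[
\frac{1-\delta}{2}\,\Big(1+\frac{(n-m)\,w}{\omega\xi}\Big)^{c_0w},
\]
where $c_0>0$ is an absolute constant. The same bound, with $n=\omega$, holds for $PHP^\omega_\xi$.
\end{thm}

\begin{thm}\label{upper}
Let $n\ge\omega>\xi\ge1$ and $0<\delta<1$. The set $Clique_{n,\omega}\cup Color_{n,\xi}$ has a tree-like $\delta$-random refutation of size $n^{O(w+1)}$. If $\delta\le1/2$, it also has one of size $n^{O(nL/m)}$.
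\end{thm}

\begin{cor}\label{tight}
Let $n\ge\omega>\xi$ and $0<\delta\le1/2$, let $\xi$ be sufficiently large, and let $k$ be the minimal size of a $\delta$-random refutation of $Clique_{n,\omega}\cup Color_{n,\xi}$.
\begin{enumerate}
\item Fix $\gamma>0$. If $\xi^{1/2}\omega\le n^{1-\gamma}$, or more generally if $\omega\xi/w\le2n^{1-\gamma}$, then $k=n^{\Theta(w)}$. The implicit constants and the threshold for $\xi$ depend only on $\gamma$.
\item If $n\ge2\omega$ or $\omega\le2\xi$, then $2^{\Omega(W)}\le k\le n^{O(W)}$, where $W:=\min\{w,nL/m\}$.
\end{enumerate}
\end{cor}

For example, let $\delta=1/2$ and $\xi^{1/2}\omega\le n^{1-\gamma}$. For $\omega=\xi+1$ the size is $n^{\Theta(\xi)}$, so the random clauses save at most a constant factor in the exponent. For $\omega\ge2\xi$ it is $n^{\Theta(\xi^{1/2})}$, so the exponent from \cite{Kra17} is valid already for constant error and cannot be improved. When $\xi^{1/2}\omega=n^{1-o(1)}$, the base in Theorem \ref{main} need not be a power of $n$, and we do not claim $n^{\Omega(w)}$ in general. Some condition on $n$ is necessary for that: for $n=\omega=2\xi$ and $\delta=1/2$, Theorem \ref{upper} gives refutations of polynomial size.

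For $PHP^{\xi+1}_\xi$ and fixed $0<\delta<1$ we have $w=\Theta(\xi)$, and Theorem \ref{main} gives $2^{\Omega(\xi)}$. This improves the bound of \cite{PT}. It is optimal, as resolution itself has refutations of size $2^{O(\xi)}$, cf.\ \cite{BusPit}.

The proof does not use interpolation. We find a non-zero polynomial of bounded degree in each variable that vanishes on the relevant assignments falsifying $\Delta_\bs$, and we show that this vanishing propagates through the refutation. Polynomials were used in a similar way by Balister, Bollob\'as, Lee and Narayanan \cite{BBLN} to follow percolation along lines of a grid. In proof complexity, Braun \cite{Bra} and Pang \cite{Pang} count dimensions to find a polynomial that annihilates unwanted lines or errors in resolution over parities and over polynomials. Our main step is a count whose cost depends on the measure of the set of assignments falsifying $\Delta_\bs$ but not on the number of its clauses.

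Section \ref{poly} contains this count. Theorem \ref{main} is proved in Section \ref{lower}, and Theorem \ref{upper} and Corollary \ref{tight} in Section \ref{up}.

\section{Polynomials on surjections}\label{poly}

In this section we fix $\omega=\xi+m$ with $m\ge1$, and an even integer $d$ with $8\le d\le\xi/256$. Put
\[
\varepsilon:=d/\xi,\qquad\theta:=1-\varepsilon,\qquad\kappa:=\min\{m,\xi\}\,\varepsilon^2 .
\]
Let $S\subseteq[\xi]^\omega$ be the set of surjections $z=(z_1,\dots,z_\omega)$ from the {\em pigeons} $[\omega]$ onto the {\em holes} $[\xi]$. A pigeon is {\em crowded} in $z$ if it shares its hole with another pigeon, and $\crw(z)$ is the number of crowded pigeons. For $z\in S$ at most $\min\{m,\xi\}$ holes are shared, and $\crw(z)\le2m$. Put
\[
Z:=\sum_{z\in S}\theta^{\crw(z)},\qquad \mu(z):=\theta^{\crw(z)}/Z .
\]

Let $\cP_r$ be the space of functions $S\to\mathbb R$ defined by real polynomials of degree at most $r$ in each variable, and let $\cP:=\cP_{\xi-d-1}$. We shall use the following property.
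\begin{itemize}
\item[$(*)$] If $u$ is crowded in $z\in S$, then the $\xi$ maps that agree with $z$ outside $u$ all belong to $S$. If $f\in\cP$ vanishes on $\xi-d$ of them, then it vanishes on all of them.
\end{itemize}

The first lemma is a variant of the descent basis theorems of Garsia \cite{Gar} and of Haglund, Rhoades and Shimozono \cite[Sec.5]{HRS}. We give the straightening argument in the form that we need. Write $x_+:=\max\{x,0\}$.

\begin{lem}\label{dim}
For $0\le r\le\xi-1$ we have $\dim\cP_r=\sum_{j=0}^\xi(-1)^j\binom\xi j(r+1-j)_+^\omega$.
\end{lem}

\begin{proof}
For $T\subseteq[\omega]$ let $x_T:=\prod_{u\in T}x_u$. For a permutation $\sigma$ of $[\omega]$ put
\[
\Des(\sigma):=\{j<\omega:\sigma(j)>\sigma(j+1)\},\quad
T_j:=\{\sigma(1),\dots,\sigma(j)\},\quad
g_\sigma:=\prod_{j\in\Des(\sigma)}x_{T_j}.
\]
Given a monomial $x^a$, let $\sigma$ list the variables by non-increasing exponents, with ties broken by increasing index. Then $x^a=g_\sigma\prod_{j\le\omega}x_{T_j}^{b_j}$ for unique integers $b_j\ge0$, and $|\Des(\sigma)|+\sum_jb_j=\max_ua_u$. This is a bijection between monomials and pairs $(\sigma,b)$. Counting the monomials with all exponents at most $r$ gives
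\begin{equation}\label{euler}
\sum_{r\ge0}(r+1)^\omega t^r=(1-t)^{-\omega-1}\sum_\sigma t^{|\Des(\sigma)|}.
\end{equation}
Let $e_1,\dots,e_\omega$ be the elementary symmetric polynomials.

\medskip\noindent
{\bf Claim:} {\em The products $g_\sigma\prod_je_j^{b_j}$ with $|\Des(\sigma)|+\sum_jb_j\le r$ span the polynomials of degree at most $r$ in each variable.}

\smallskip
Let $(\sigma,b)$ correspond to $x^a$ and expand the product. Each term $x^{a'}$ arises from $g_\sigma\prod_jx_{T_j}^{b_j}$ by replacing the sets outside $g_\sigma$ by sets of the same sizes, so its exponents are at most $r$. The number $\sum_u(a'_u)^2$ is the sum of $|T\cap T'|$ over all ordered pairs of sets in the resulting list. Hence it is at most $\sum_ua_u^2$, with equality only if the sets form a chain.

In that case each set is comparable with all $T_i$, $i\in\Des(\sigma)$. Since $\sigma$ increases between consecutive descents, $T_j$ is the unique set with the least sum of elements among such sets of size $j$. So $x^a$ occurs once, and every other term has either a smaller value of $\sum_ua_u^2$, or the same value and a larger value of $\sum_uu\,a_u$. The claim follows by induction along this order.

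\medskip
For $z\in S$ write $\prod_u(X-z_u)=h(X)\prod_{c\in[\xi]}(X-c)$, with $h$ monic of degree $m$. Consider the other coefficients $h_1,\dots,h_m$ of $h$ as functions on $S$. On $S$ the $e_j$ are affine functions of the $h_i$, and by long division the $h_i$ are affine functions of the $e_j$. Therefore the functions
\[
g_\sigma h_1^{b_1}\cdots h_m^{b_m},\qquad|\Des(\sigma)|+b_1+\dots+b_m\le r,
\]
belong to $\cP_r$ and span it. The length of this list is the coefficient of $t^r$ in $(1-t)^{-m-1}\sum_\sigma t^{|\Des(\sigma)|}$. By (\ref{euler}) this is the sum in the lemma.

For $r=\xi-1$ the sum equals $|S|$ by inclusion-exclusion, and $\cP_{\xi-1}$ contains all functions on $S$. So the list for $r=\xi-1$ is linearly independent, and it contains the lists for all smaller $r$.
\end{proof}

\begin{lem}\label{dimZ}
If $m$ is odd, then $\dim\cP\ge e^{-2\kappa}Z$.
\end{lem}

\begin{proof}
For a $\xi$ times continuously differentiable function $\varphi$,
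\[
\sum_{j}(-1)^j\binom\xi j\varphi(\xi-d-j)=\int_{[0,1]^\xi}\varphi^{(\xi)}(t_1+\dots+t_\xi-d)\,{\rm d}t .
\]
Take $\varphi(x)=x_+^\omega-x^\omega$. Its $\xi$-th derivative is $(\omega!/m!)(x_+^m-x^m)$, which is non-negative as $m$ is odd. So Lemma \ref{dim} gives
\[
\dim\cP\ \ge\ \sum_j(-1)^j\binom\xi j(\xi-d-j)^\omega
=\omega!\,[t^\omega]\,(e^{\theta t}-e^{-\varepsilon t})^\xi
=\sum_{z\in S}\prod_{c\in[\xi]}\big(\theta^{|z^{-1}(c)|}-(-\varepsilon)^{|z^{-1}(c)|}\big),
\]
where $[t^\omega]$ denotes the coefficient of $t^\omega$. A hole with one pigeon contributes the factor $1$. A hole with $j\ge2$ pigeons contributes at least $\theta^j(1-\varepsilon^2/\theta^2)\ge\theta^je^{-2\varepsilon^2}$, and there are at most $\min\{m,\xi\}$ such holes.
\end{proof}

A {\em box} is a set $A=A_1\times\dots\times A_\omega\subseteq[\xi]^\omega$. For a non-empty box put
\[
\ell_u:=\xi-|A_u|,\qquad\eta_u:=\min\{1,2\ell_u/d\}.
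\]
Pigeon $u$ is {\em heavy} for $A$ if $\ell_u\ge d/2$, and {\em light} otherwise. The box is {\em narrow} if $\sum_u\eta_u\le d/2$; it then has at most $d/2$ heavy pigeons. These notions are akin to Razborov's pseudo-width \cite{Raz}. Let $A^\circ$ be the set of those $z\in A\cap S$ in which the heavy pigeons occupy pairwise different holes. The empty box counts as narrow, and $\emptyset^\circ=\emptyset$.

\begin{lem}\label{determine}
For every narrow box $A$ there is a random set $I\subseteq A^\circ$ such that:
\begin{enumerate}
\item For every value of $I$, each $f\in\cP$ that vanishes on $I$ vanishes on $A^\circ$.
\item $\Pr[z\in I]\le e^{8\kappa}\theta^{\crw(z)}$ for every $z\in A^\circ$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume $A\ne\emptyset$. First choose a set $R$ of pigeons. If $m>\xi/8$, let $R:=\emptyset$. If $m\le\xi/8$, put each $u$ into $R$ independently with probability $\tau_u$, where $\tau_u:=\ell_u/\xi$ for light $u$ and $\tau_u:=2\varepsilon$ for heavy $u$.

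If $|R|>d/2$, let $I:=A^\circ$. Otherwise choose, independently for each light $u\notin R$, a uniformly random set $F_u\subseteq A_u$ of size $d-\ell_u-|R|$. Call $u$ {\em misplaced} in $z$ if $u$ is light, $u\notin R$ and $z_u\in F_u\cup z(R)$. Let $I$ consist of those $z\in A^\circ$ in which no crowded pigeon is misplaced.

To prove item 1, suppose that $f$ vanishes on $I$ but not on $A^\circ$. Among the $z\in A^\circ$ with $f(z)\ne0$ take one with the fewest misplaced pigeons. As $z\notin I$, some misplaced $u$ is crowded. The set $A_u\setminus(F_u\cup z(R))$ has at least $\xi-d$ elements. Moving $u$ to any of them gives a point of $A^\circ$ with fewer misplaced pigeons, hence a zero of $f$. By $(*)$ we get $f(z)=0$, a contradiction.

To prove item 2, fix $z\in A^\circ$. Given $R$ with $|R|\le d/2$, each light $u\notin R$ satisfies
\begin{equation}\label{miss}
\Pr[z_u\notin F_u\mid R]=\frac{\xi-d+|R|}{\xi-\ell_u}\le\frac{\theta\,e^{3|R|/(2\xi)}}{1-\ell_u/\xi}.
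\end{equation}
If $m>\xi/8$, then each crowded pigeon $u$, light or heavy, contributes to $\Pr[z\in I]$ a factor of at most $\theta/(1-\varepsilon\eta_u)\le\theta e^{2\varepsilon\eta_u}$. So $\Pr[z\in I]\le\theta^{\crw(z)}e^{\varepsilon d}$, and we are done because $\varepsilon d=\xi\varepsilon^2\le8\kappa$.

Assume now $m\le\xi/8$, so that $\kappa=m\varepsilon^2$. We have $\sum_u\tau_u\le2\varepsilon\sum_u\eta_u\le\varepsilon d$. Put $\rho:=e^{3m/\xi}$ and note that $\rho\le1+4m/\xi\le3/2$.

Let $O$ range over the fibres $z^{-1}(c)$. If $|O|=1$, put $Y_O:=1$. If $|O|\ge2$, then $O$ has at most one heavy pigeon and hence at least one light pigeon, and we put
\[
Y_O:=\begin{cases}
\theta^{-h}\prod_{u\in O\text{ light}}(1-\tau_u)^{-1}&\text{if }R\cap O=\emptyset,\\
\theta^{-|O|}&\text{if $R$ contains all light pigeons of $O$},\\
0&\text{otherwise},
\end{cases}
\]
where $h\in\{0,1\}$ is the number of heavy pigeons in $O$. In the third case a light pigeon outside $R$ shares its hole with a pigeon from $R$, so $z\notin I$. Hence (\ref{miss}) and $\crw(z)\le2m$ give, whenever $|R|\le d/2$,
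\begin{equation}\label{product}
\Pr[z\in I\mid R]\le\theta^{\crw(z)}\prod_O\rho^{|R\cap O|}Y_O .
\end{equation}
The factors of this product are non-negative, and they are independent when $R$ is not conditioned on its size.

\medskip\noindent
{\bf Claim 1:} {\em The expectation of the product over $O$ in (\ref{product}) is at most $e^{5\kappa}$.}

\smallskip
A fibre $\{u\}$ contributes $1+\tau_u(\rho-1)\le e^{4m\tau_u/\xi}$. All such fibres together contribute at most $e^{4m\varepsilon d/\xi}=e^{4\kappa}$. Consider a larger fibre, with $j\ge1$ light and $h$ heavy pigeons. As $\tau_u\le\varepsilon/2$ for light $u$,
\[
\E[\rho^{|R\cap O|}Y_O]\le
\Big(\frac{1-2\varepsilon}{\theta}\Big)^h+\Big(\frac{3\varepsilon}{4\theta}\Big)^j\Big(\frac{1+\varepsilon}{\theta}\Big)^h
\le\theta^h+\varepsilon^j .
\]
If $j=1$, then $h=1$ and the right-hand side is $1$. Otherwise it is at most $1+\varepsilon^2$. There are at most $m$ such fibres, so they contribute at most $e^\kappa$.

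\medskip\noindent
{\bf Claim 2:} {\em $\Pr[|R|>d/2]\le\kappa\,\theta^{\crw(z)}$.}

\smallskip
The probability is at most $(\varepsilon d)^{d/2}/(d/2)!\le(2e\varepsilon)^{d/2}$. As $\varepsilon\le1/256$, this is at most $e^{-d/2}\varepsilon^{d/4}$. Now $e^{-d/2}\le e^{-4m\varepsilon}\le\theta^{2m}\le\theta^{\crw(z)}$, and $\varepsilon^{d/4}\le\varepsilon^2\le\kappa$.

\medskip
By the two claims, $\Pr[z\in I]\le(e^{5\kappa}+\kappa)\theta^{\crw(z)}\le e^{8\kappa}\theta^{\crw(z)}$.
\end{proof}

\begin{lem}\label{vanish}
Let $m$ be odd, let $B_1,\dots,B_s$ be narrow boxes, and put $B:=\bigcup_iB_i^\circ$. If $\mu(B)<e^{-10\kappa}$, then some $f\in\cP$ vanishes on $B$ but not on all of $S$.
\end{lem}

\begin{proof}
Let $I_i$ be the random set given by Lemma \ref{determine} for $B_i$, and put
\[
J:=\bigcup_i\Big(I_i\setminus\bigcup_{j<i}B_j^\circ\Big).
\]
A point $z\in B$ can get into $J$ only through the first $i$ with $z\in B_i^\circ$. Hence $\E|J|\le e^{8\kappa}Z\mu(B)<\dim\cP$, by Lemma \ref{dimZ}. Fix an outcome with $|J|<\dim\cP$ and a non-zero $f\in\cP$ that vanishes on $J$. If $f$ vanishes on $B_j^\circ$ for all $j<i$, then it vanishes on $I_i$ and therefore on $B_i^\circ$. By induction it vanishes on $B$.
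\end{proof}

\section{The lower bound}\label{lower}

A {\em frame of type $(\omega,\xi)$} for a set of clauses $\Psi$ is a map $\alpha$ from $[\xi]^\omega$ to truth assignments such that:
\begin{itemize}
\item the value of each variable under $\alpha(z)$ depends on at most one coordinate of $z$;
\item for each clause of $\Psi$, either all $\alpha(z)$ satisfy it, or there are $u\ne u'$ and $c$ such that $\alpha(z)$ falsifies it exactly when $z_u=z_{u'}=c$.
\end{itemize}
For any clause $C$ let $A(C)$ be the set of $z$ such that $\alpha(z)$ falsifies $C$. By the first condition it is a box.

\begin{lem}\label{narrow}
Let $\omega=\xi+m>\xi$ and let $d$ be even, $8\le d\le\xi/256$. There is a distribution $\nu$ on $[\xi]^\omega$, depending only on $\omega,\xi,d$, with the following property. Let $\alpha$ be a frame of type $(\omega,\xi)$ for $\Psi$, and let $\pi$ be a resolution refutation of $\Psi\cup\Delta$ such that $A(C)$ is narrow for all $C$ in $\pi$. Then
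\[
\Pr_{z\sim\nu}[\,\alpha(z)\text{ falsifies some clause of }\Delta\,]\ge\exp\Big(-\frac{40\,md^2}{\omega\xi}\Big).
\]
\end{lem}

\begin{proof}
For odd $m$ we take $\nu:=\mu$ and show that the probability is at least $e^{-10\kappa}$. For even $m$ we add a coordinate on which $\alpha$ does not depend, apply the odd case, and let $\nu$ be the marginal distribution. The boxes stay narrow and $\kappa$ at most doubles. This suffices, because $\kappa\le2md^2/(\omega\xi)$.

So let $m$ be odd and suppose that the probability is less than $e^{-10\kappa}$. Lemma \ref{vanish} gives a non-zero $f\in\cP$ that vanishes on $A(C)^\circ$ for all $C\in\Delta$ occurring in $\pi$.

\medskip\noindent
{\bf Claim:} {\em The function $f$ vanishes on $A(C)^\circ$ for every clause $C$ of $\pi$.}

\smallskip
We use induction along $\pi$. For $C\in\Psi$ the set $A(C)^\circ$ is empty, since the pigeons $u,u'$ from the definition of a frame are both heavy. If weakening is allowed and $C$ is a weakening of $C'$, then $A(C)^\circ\subseteq A(C')^\circ$.

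Let $C$ be derived by resolving on a variable $y$, and let $u$ be a pigeon such that the value of $y$ depends on $z_u$ only. Suppose that $z\in A(C)^\circ$ and $f(z)\ne0$. Let $U$ be the set of pigeons heavy for $A(C)$.

We may assume that $z$ is injective on $U\cup\{u\}$. If it is not, then $u$ is light and crowded. By $(*)$ there are at least $d+1$ holes for $u$ that keep $f$ non-zero. Fewer than $d/2$ of them lead out of $A(C)$, and at most $d/2$ are occupied by $U$. We move $u$ to one of the remaining holes.

The assignment $\alpha(z)$ falsifies one of the two premises, say $C'$. This premise is contained in the union of $C$ and a literal of $y$. So in each coordinate other than $u$ the side of $A(C')$ contains that of $A(C)$, and all pigeons heavy for $A(C')$ lie in $U\cup\{u\}$. Thus $z\in A(C')^\circ$, contrary to the induction hypothesis. This proves the claim.

\medskip
For the empty clause $C$ we have $A(C)^\circ=S$. Hence $f=0$, a contradiction.
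\end{proof}

It remains to make the boxes narrow. We use random restrictions of the kind applied to the pigeonhole principle in \cite{BeaPit} and to its relativized version in \cite{AMO}.

\begin{lem}\label{frame}
Let $\Psi$ be $Clique_{n,\omega}\cup Color_{n,\xi}$, or $PHP^\omega_\xi$ with $n=\omega$. Let $d$ be even, $8\le d\le\xi/512$, and put $\beta:=(n-m)d/(12\omega\xi)$. There are $\xi'\ge\xi/2$ and a random frame for $\Psi$ of type $(\omega',\xi')$, where $\omega'=\xi'+m$, such that for every clause $C$
\[
\Pr[A(C)\text{ is not narrow}]\le(1+\beta)^{-d/2}.
\]
\end{lem}

\begin{proof}
We shall choose distinct vertices $v_1,\dots,v_\omega$, a set $H$ of $\xi'$ colors, and a color for each vertex other than $v_1,\dots,v_{\omega'}$. The vertices $v_{\omega'+1},\dots,v_\omega$ will get pairwise different colors outside $H$.

Identify $H$ with $[\xi']$. The assignment $\alpha(z)$ describes the map $u\mapsto v_u$, the graph whose edges are exactly those of the clique on $v_1,\dots,v_\omega$, and the coloring completed by giving $v_u$ the color $z_u$ for $u\le\omega'$. This is a frame, since the only clauses of $\Psi$ that can fail are those of item 6 for two of the vertices $v_1,\dots,v_{\omega'}$ and a color from $H$.

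Call a pair $(i,c)$ {\em satisfying} if giving vertex $i$ the color $c$, and no other color, makes true some literal of $C$ in the variables $r_{i1},\dots,r_{i\xi}$. If $A(C)\ne\emptyset$, then no vertex colored in advance forms a satisfying pair with its color, and $\ell_u$ is the number of satisfying pairs $(v_u,c)$ with $c\in H$.

\medskip\noindent
{\bf Case 1:} $n\ge2\omega$. Put $\xi':=\xi$ and $b:=\lfloor n/\omega\rfloor$, so that $b-1\ge n/(3\omega)$. Fix disjoint sets $V_1,\dots,V_\omega$ of $b$ vertices each. Choose all $v_u\in V_u$ and the colors of the other vertices uniformly and independently.

Let $\lambda_i$ be the fraction of colors $c$ for which $(i,c)$ is satisfying. Put $X:=\prod_u(1+(b-1)\lambda_{v_u})$ if $A(C)\ne\emptyset$, and $X:=0$ otherwise. Then
\[
\E X\le\prod_u\ \frac1b\sum_{i\in V_u}\big((1-\lambda_i)+b\lambda_i\big)\prod_{j\in V_u\setminus\{i\}}(1-\lambda_j)\ \le\ 1,
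\]
because the $u$-th factor is the probability that at most one of $b$ independent events with probabilities $\lambda_i$, $i\in V_u$, occurs. If $A(C)\ne\emptyset$, then $\lambda_{v_u}\ge\eta_ud/(2\xi)$, and so
\[
1+(b-1)\lambda_{v_u}\ge1+\beta\eta_u\ge(1+\beta)^{\eta_u}.
\]
Thus $X\ge(1+\beta)^{d/2}$ whenever $A(C)$ is not narrow, and Markov's inequality gives the bound.

\medskip\noindent
{\bf Case 2:} $n<2\omega$. Put $\xi':=\lceil\xi/2\rceil$ and $t:=n-\omega+\lfloor\xi/2\rfloor\ge(n-m)/3$. Start with $H=[\xi]$ and make $t$ steps. In each step give a uniformly random uncolored vertex a uniformly random color from $H$. In each of the last $\lfloor\xi/2\rfloor$ steps also delete that color from $H$. The vertices colored in these last steps are $v_{\omega'+1},\dots,v_\omega$, and those left uncolored are $v_1,\dots,v_{\omega'}$.

If $A(C)$ is not narrow, then no step picked a satisfying pair, although $\sum_u\ell_u>d^2/4$ satisfying pairs were available throughout. Each step picks from at most $n\xi$ pairs. So the probability is at most
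\[
\exp\Big(-\frac{td^2}{4n\xi}\Big)\le e^{-\beta d/2}\le(1+\beta)^{-d/2}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
Let $(\pi_\bs,\Delta_\bs)_\bs$ have size $k$. Put $d:=2\lfloor w/1024\rfloor$. Then $d\ge8$ and $w/1024\le d\le w/512\le\xi/512$. Let $\alpha$ be the random frame from Lemma \ref{frame}, and let $\nu$ be the distribution from Lemma \ref{narrow} for $\omega',\xi',d$. Since $\omega'\ge\omega/2$, $\xi'\ge\xi/2$ and $w^2\le\xi\omega L/m$,
\[
\frac{40\,md^2}{\omega'\xi'}\le\frac{160\,L}{512^2}\le\frac L2 .
\]

Choose $\bs$, $\alpha$ and $z\sim\nu$ independently, and consider the event that $\alpha(z)$ falsifies a clause of $\Delta_\bs$. Its probability is at most $\delta$, as this is so for each fixed $\alpha$ and $z$. On the other hand, with probability at least $1-k(1+\beta)^{-d/2}$ over $\bs$ and $\alpha$ all clauses of $\pi_\bs$ have narrow boxes. For such $\bs$ and $\alpha$ the event has probability at least $e^{-L/2}=\delta^{1/2}$, by Lemma \ref{narrow}. Hence $\delta\ge(1-k(1+\beta)^{-d/2})\,\delta^{1/2}$, which gives
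\[
k\ge(1-\delta^{1/2})(1+\beta)^{d/2}\ge\frac{1-\delta}2\,(1+\beta)^{d/2}.
\]
Finally, for $x:=(n-m)w/(\omega\xi)$ we have $1+\beta=1+xd/(12w)\ge(1+x)^{d/(12w)}$, and $d^2/(24w)\ge2^{-25}w$. The theorem follows with $c_0=2^{-25}$.
\end{proof}

\section{The upper bounds}\label{up}

A decision tree querying the variables of $Clique_{n,\omega}\cup Color_{n,\xi}$ {\em succeeds} on an assignment if the answers it gets falsify one of the clauses.

\begin{lem}\label{tree}
Suppose that a random decision tree succeeds on each assignment with probability at least $1-\delta$, and that on every path at most $j\ge1$ variables are found true. Then $Clique_{n,\omega}\cup Color_{n,\xi}$ has a tree-like $\delta$-random refutation of size $n^{O(j)}$.
\end{lem}

\begin{proof}
We may assume that no path repeats a query. A path is determined by the set of variables found true, so each tree has at most $(3n^2+1)^j$ leaves. Let $\Delta_\bs$ consist of the negations of the unsuccessful paths. An assignment falsifies a clause of $\Delta_\bs$ exactly when the tree does not succeed on it. Every path now falsifies an initial clause, and the usual translation turns the tree into a tree-like resolution refutation.
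\end{proof}

The first construction below rests on the birthday paradox, as does the upper bound for circuits with local oracles in \cite{KO}.

\begin{proof}[{\bf Proof of Theorem \ref{upper}}]
To {\em locate} $u\in[\omega]$, query $q_{u1},q_{u2},\dots$ until a true variable $q_{u,v(u)}$ is found. Then query $r_{v(u),1},r_{v(u),2},\dots$ until a true variable $r_{v(u),c(u)}$ is found. If either search fails, the tree succeeds by item 1 or 4. If two elements of $[\omega]$ are found to be mapped to vertices with a common color, the tree succeeds by item 2, or by item 3 or 6 after one query to an edge.

For the first bound, locate all elements of a uniformly random subset of $[\omega]$ of size
\[
t:=\min\{\xi+1,\lceil(2\xi\omega L/m)^{1/2}\rceil+1\}=O(w+1).
\]
The tree can fail only if all $t$ elements are located and their colors differ. This is impossible for $t=\xi+1$. For $t\le\xi$ fix an assignment and let $k_c$ be the number of $u$ that can be located and have $c(u)=c$. As $\sum_ck_c\le\omega$, Maclaurin's inequality bounds the probability of failure by
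\[
\frac{e_t(k_1,\dots,k_\xi)}{\binom\omega t}\le\frac{\binom\xi t(\omega/\xi)^t}{\binom\omega t}
=\prod_{j=0}^{t-1}\frac{1-j/\xi}{1-j/\omega}
\le\exp\Big(-\frac{t(t-1)m}{2\xi\omega}\Big)\le\delta .
\]
At most $2t+1$ variables are found true, so Lemma \ref{tree} applies.

For the second bound we {\em test} $u$ as follows. Locate $u$, and then go once through the vertices $i$ in cyclic order, starting with $v(u)$ and querying $r_{i,c(u)}$. Whenever the answer is true, query all $r_{ic'}$ with $c'\ne c(u)$ and all $q_{u'i}$ with $u'\ne u$. As soon as one of these is true, the tree succeeds after at most one more query, and it halts. If none is true, we say that $u$ {\em marks} $i$, and the test goes on.

Fix an assignment. If $u\ne u'$ and $c(u)=c(u')$, then the test of $u$ succeeds at $v(u')$ or earlier. This has two consequences. First, the test fails for at most $\xi$ elements $u$. Second, no vertex $i$ is marked by two different elements: they would have the same color, and one of the two tests would reach the starting vertex of the other no later than $i$. So a random $u$ marks at most $n/\omega$ vertices on average.

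Test $t:=\lceil2\omega/m\rceil$ independent random elements, and give up once more than $4tn/\omega$ marks have been made. The probability of failure is at most $(1-m/\omega)^t+1/4<1/2$, and $O(t+tn/\omega)=O(n/m)$ variables are found true. Repeat this $\lceil\log_2(1/\delta)\rceil=O(L)$ times and apply Lemma \ref{tree}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{tight}}]
Since $\delta\le1/2$, we have $w\ge\xi^{1/2}/2$. So Theorem \ref{main} applies for large $\xi$, with $(1-\delta)/2\ge1/4$, and Theorem \ref{upper} gives the upper bounds in both items.

In item 1 we have $m<\omega\le2n^{1-\gamma}\le n/2$ for large $\xi$. The base in Theorem \ref{main} is then at least $n^\gamma/4$.

In item 2 again $m\le n/2$, so
\[
\ln(4k)\ge c_0w\ln\Big(1+\frac{nw}{2\omega\xi}\Big)=\Omega\Big(\min\Big\{w,\frac{nw^2}{\omega\xi}\Big\}\Big).
\]
Here $nw^2/(\omega\xi)=\min\{n\xi/\omega,\,nL/m\}\ge W$. Also $k\ge2$, because the empty clause cannot belong to all $\Delta_\bs$. Hence $k\ge2^{\Omega(W)}$.
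\end{proof}

\end{document}
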